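# A Sharp Threshold at Distortion √2 for Universal Estimation of Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor estimators of intrinsic dimensionality converge on every $C^1$ manifold, but they are used at sample sizes far below those at which this limit applies. We determine how accurate any estimator can be in that regime. The data are an unknown $C^1$ embedding, with distortion at most $K$, of a reweighted Gaussian of dimension at most $N$. No curvature bound is assumed. For $n=N^p$ samples, from a fixed power of $N$ up to $e^{\sqrt N}$, the minimax error has order $N/p$ when $1<K<\sqrt2$ and order $N/\log p$ when $K>\sqrt2$. Above the threshold, even a standard Gaussian cloud is statistically indistinguishable from a sample of a smooth manifold with order $N/\log p$ fewer dimensions. We also show that the L2N2 estimator has worst-case error of order $N$ under every monotone calibration.

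## I. Introduction

The *intrinsic dimensionality* (ID) of a data set is the number of latent variables needed to generate it. Ong, Bobrowski, Reinert and Skraba [1] recently introduced the nearest-neighbor estimator L2N2. They proved that it is *universal*: it converges to the ID on every $C^1$ manifold, for every density bounded above and below.

Their theorem fixes the dimension and lets the sample grow. Their benchmarks use a few thousand points in dimensions up to 70. They bridge the two by calibrating on Gaussian point clouds, and leave a principled treatment of small samples in high dimension as future work. This raises a basic question: how much universality is possible when the sample is far from exponentially large in the dimension?

In this paper we answer the question, up to constant factors, for embeddings of Gaussian latent variables with bounded distortion. We find that: (a) polynomially many samples give any fixed relative accuracy, (b) the degree of the polynomial jumps exponentially when the distortion crosses $\sqrt2$, and (c) calibrating L2N2 attains neither rate.

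### A. Related Work

Estimators based on nearest-neighbor ratios include those of Levina and Bickel [2] and Facco et al. [3]. The limit theory of Penrose and Yukich [4], on which [1] builds, keeps the dimension fixed. Eckmann and Ruelle [5] argued that correlation-based estimates need exponentially many points.

A second line of work gives finite-sample guarantees. Kim, Rinaldo and Wasserman [6] bound the minimax error probability in fixed dimension. Block et al. [7], Lim, Oberhauser and Nanda [8], and Grillet and Souto [9] give explicit sample sizes. These results assume a lower bound on the reach and use sample points that are close on that scale. In general this requires exponentially many samples.

Several of our tools have earlier sources. Bounding the metric entropy of Lipschitz functions by Hermite truncation is known; see Bizeul and Klartag [10]. Our first estimator resembles maximum variance unfolding [11], and its analysis uses the idea behind E. Milman's comparison of spectra under Lipschitz maps [12]. The vector field in Lemma 6 is modeled on the Nosé–Hoover thermostat [13]. Slow logarithmic rotations, as in Lemma 5, go back to John [14].

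### B. Context and Contributions

A finite-sample statement needs some quantitative hypothesis. To stay close to the $C^1$ setting of [1], we constrain only the distortion of distances and the size of the density. Our reference measure is the Gaussian used for calibration in [1], in place of the volume measure. The contributions are:

- We prove matching upper and lower bounds on the minimax error for every distortion $K>1$ other than $\sqrt2$.
- We construct embeddings of distortion arbitrarily close to $\sqrt2$ that turn a Gaussian with many very thin directions into a standard Gaussian, off an exponentially small set. This construction locates the threshold exactly.
- We compute the high-dimensional limit of the L2N2 statistic on Gaussian data. It measures the participation ratio of the covariance, which can differ from the ID by a constant factor.

Section II defines the model and two estimators. Section III states and proves the main theorem. Section IV discusses calibration and the limits of our results. The Appendices contain two auxiliary choices and the calculation for L2N2.

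## II. Unfolding-Based Dimensionality Estimation

Fix $K>1$ and $B\ge1$, and let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. A $C^1$ map $F:\mathbb R^d\to\mathbb R^D$ is *admissible* if
$$|z-z'|\le |F(z)-F(z')|\le K|z-z'|\qquad\text{for all }z,z'.\tag{1}$$
Its image is a $d$-dimensional $C^1$ manifold. Let $\mathcal P_d(K)$ be the set of laws of $F(Z)$, where $F$ is admissible and $Z$ has a density $f$ with respect to $\gamma_d$ such that $1/B\le f\le B$. The ambient dimension $D$ is arbitrary.

We observe independent points $X_i=F(Z_i)$, $i\le n$, and know that $d\le N$. Put
$$p=\frac{\log n}{\log N}.$$
Unless stated otherwise, $c,C,C_1$ are positive constants depending only on $K$ and $B$.

**Candidates.** The first half of the sample is used to list candidate embeddings. Translate the data so that $X_1=0$. Let $q=\lfloor p/20\rfloor$, and let $E$ be the span of the next $n_0=N^{4q+2}$ points.

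For each $m\le N$, consider the $E$-valued polynomials on $\mathbb R^m$ of degree at most $q$ and $L^2(\gamma_m)$ norm at most $C_1\sqrt N$. Take a $1$-net of this set of minimal size. For each net point, keep one admissible map within distance $C_1\sqrt{N/p}$, if there is one. Call the resulting list $\mathcal G_m$. Both estimators are then evaluated on the second half of the sample.

**The unfolding estimator** (for $K<\sqrt2$). For $G\in\mathcal G_m$, Kirszbraun's theorem extends $G^{-1}$ to a $1$-Lipschitz map $\widetilde G:\mathbb R^D\to\mathbb R^m$. Put $a=\frac12(1+K/\sqrt2)$. Count the eigenvalues above $a^2$ in the empirical covariance of the points $\widetilde G(X_i)$. Let $\widehat d_{\rm U}$ be the largest count over all candidates.

**The bottleneck estimator** (for any $K$). Put $r=7C_1\sqrt{BN/p}$. Let $T_G$ be the $r$-neighborhood of $G(\{|z|\le r\sqrt p\})$. Let $\widehat d_{\rm B}$ be the least $m$ such that $T_G$ contains at least half of the points for some $G\in\mathcal G_m$. If there is none, set $\widehat d_{\rm B}=N$. This is a version of the autoencoder check used in [1].

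## III. Theoretical Analysis

Let $\Delta_K(n,N)$ be the infimum of the numbers $\Delta$ for which some estimator satisfies
$$\mathbb P\big(|\widehat d-d|\le\Delta\big)\ge \tfrac23\qquad\text{for every } d\le N\text{ and every law in }\mathcal P_d(K).$$

**Theorem 1.** *Let $N\ge C$ and $N^C\le n\le e^{\sqrt N}$. Then*
$$c\,\frac Np\le\Delta_K(n,N)\le C\,\frac Np\qquad\text{if }1<K<\sqrt2,$$
$$c\,\frac N{\log p}\le\Delta_K(n,N)\le C\,\frac N{\log p}\qquad\text{if }K>\sqrt2 .$$
*The upper bounds are attained by $\widehat d_{\rm U}$ and $\widehat d_{\rm B}$ respectively. The lower bounds hold already for $C^\infty$ embeddings and $f\equiv1$.*

**Remark.** Three comments help to interpret the theorem.

(1) For small fixed $\varepsilon$ and large $N$, the number of samples needed for error $\varepsilon N$ is $N^{\Theta(1/\varepsilon)}$ below the threshold and $N^{\exp(\Theta(1/\varepsilon))}$ above it.

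(2) If $K=1$, then $F$ is affine and $N+1$ points determine $d$. For every $K>1$, even $e^{\sqrt N}$ points leave an error of order $\sqrt N\log N$.

(3) The value $\sqrt2$ comes from the Hermite spectrum. A latent Gaussian coordinate has variance $1$. A $K$-Lipschitz function with no linear Hermite component has variance at most $K^2/2$. So below $\sqrt2$, a nonlinear function cannot pass for an additional coordinate. The main work is to show that above $\sqrt2$ it can.

The proof has four steps. The assumptions on $n$ and $N$ hold throughout.

**Step 1:** Show that a short list of candidates suffices.

**Lemma 1.** *If $C_1$ is large enough, there are at most $e^{\sqrt n}$ candidates, and with probability at least $0.9$ some $G\in\mathcal G_d$ satisfies $\|F-G\|_{L^2(\gamma_d)}\le 2C_1\sqrt{N/p}$.*

**Step 2:** Bound the errors of the two estimators.

**Lemma 2.** *With probability at least $0.8$, $|\widehat d_{\rm B}-d|\le CN/\log p$. If $K<\sqrt2$, then with probability at least $0.8$, $|\widehat d_{\rm U}-d|\le CN/p$.*

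**Step 3:** Construct a smooth function that looks like independent noise on $n$ points.

**Lemma 3.** *Let $N/4\le d\le N$, $0\le k\le N$ and $1\le D\le N^4$. There is a random smooth field $\Gamma(x)$, $x\in\mathbb R^d$, of $D\times(k+1)$ matrices with the following properties, where $C$ is absolute.*

*(a) For all $x,x'$ and all unit vectors $v$,*
$$\big||\Gamma(x)v|-\sqrt D\big|\le Cp^2\sqrt N,\qquad \|\Gamma(x)-\Gamma(x')\|\le C\big(\sqrt{pD/N}+p^2\big)|x-x'|.$$

*(b) Let $(x_i,v_i)_{i\le n}$ be i.i.d. and independent of $\Gamma$, with $x_i\sim\gamma_d$ and $|v_i|=1$. Then the law of $(x_i,\Gamma(x_i)v_i)_{i\le n}$ is within $0.02$ of $(\gamma_d\otimes\gamma_D)^{\otimes n}$ in total variation.*

**Step 4:** Amplify very small noise to unit size, with distortion close to $\sqrt2$. From here on $\eta>0$ is small, and the constants implicit in $O(\eta)$ are absolute.

**Lemma 4.** *For each $\eta$ there are $\kappa,c\in(0,1)$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $k=\lfloor\kappa\ell\rfloor$ and $J\ge1$. There is a smooth map*
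$$\Theta:\mathbb R^{J\ell}\times\mathbb R^k\to\mathbb R^{J\ell+k}\times\mathbb R^{Jk}$$
*that multiplies every distance by a factor in $[1-O(\eta),\sqrt2+O(\eta)]$. It maps $\gamma_{J\ell}\otimes\mathcal N(0,2^{-J}I_k)$ to a law within $Je^{-ck}$ of $\gamma_{J\ell+k}\otimes\delta_0$ in total variation.*

The distortion in Lemma 4 does not depend on $J$, although the variance is amplified by $2^J$. Both lower bounds also use the following device, which moves atypical points into spare coordinates.

**Lemma 5.** *Let $\rho(y,s)>0$ be a $1$-Lipschitz function of two vector variables with $|s|\le\rho(y,s)$. Let $\alpha$ be an $\eta$-Lipschitz function of $\log\rho$. Then $(y,s)\mapsto(y,s\cos\alpha,s\sin\alpha)$ multiplies squared distances by a factor in $[1-\eta^2,1+\eta^2]$.*

### A. Proofs

**Proof of Theorem 1.** The upper bounds are Lemma 2.

For each lower bound we give two possibly random embeddings whose dimensions differ by $k$ and whose $n$-point samples are within $0.1$ in total variation. An estimator with error less than $k/2$ would distinguish them with advantage at least $1/3$. Hence $\Delta_K\ge k/2$.

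It is enough to construct maps whose lower Lipschitz bound is $1-O(\eta)$. We multiply both maps by the same constant $1+O(\eta)$, and fix $\eta=\eta(K)$ so small that (1) holds.

*The case $K>1$.* Let $d=\lfloor N/2\rfloor$ and $k=\lfloor c_0N/p\rfloor$, with $c_0=c_0(\eta)$ chosen below. For $y\in\mathbb R^k$ put $\rho=(k+|y|^2)^{1/2}$. Choose a smooth $\alpha$ as in Lemma 5, equal to $0$ for $\rho\le2\sqrt k$ and to $\pi/2$ for $\rho\ge2\sqrt k\,e^{2/\eta}$. Set
$$u=y\cos\alpha,\qquad e=y\sin\alpha,\qquad R=2\sqrt k\,e^{2/\eta}/\eta,\qquad \sigma=\big(u,\sqrt{R^2-|u|^2}\big).$$
Then $|\sigma|=R$ and $|u|\le\eta R$. By Lemma 5, the map $y\mapsto(\sigma,e)$ multiplies distances by $1+O(\eta)$.

Take $\Gamma$ from Lemma 3 with $D=N^4$, and define
$$F_1(x,y)=\big(x,\ D^{-1/2}\Gamma(x)\sigma(y),\ e(y)\big),\qquad F_0(x)=F_1(x,0).$$
Since $p\le\sqrt N$, Lemma 3(a) gives
$$\Big|D^{-1/2}|\Gamma(x)\sigma-\Gamma(x')\sigma'|-|\sigma-\sigma'|\Big|\le\eta|\sigma-\sigma'|+CR\sqrt{p/N}\,|x-x'|.$$
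Choose $c_0$ so that $CR\sqrt{p/N}\le\eta$. Then $F_1$ and $F_0$ multiply all distances by $1+O(\eta)$.

We have $k\ge c_0\sqrt N\log N-1$ and $\log n\le\sqrt N$. So with probability $1-o(1)$, all $n$ latent points satisfy $|y_i|^2\le3k$, and then $e(y_i)=0$. By Lemma 3(b) with $v_i=\sigma(y_i)/R$, the sample from $F_1$ is within $0.03$ of $n$ independent points from
$$\gamma_d\otimes\mathcal N(0,R^2I_D/D)\otimes\delta_0 .$$
The same holds for $F_0$, with $v_i=\sigma(0)/R$. The dimensions are $d+k$ and $d$, so $\Delta_K\ge cN/p$.

*The case $K>\sqrt2$.* Let $J=\lceil C_0\log p\rceil$, $\ell=\lfloor N/(2J)\rfloor$, $d=J\ell$ and $k=\lfloor\kappa\ell\rfloor$. Apply Lemma 3 with one column and $k$ rows. This gives a $Cp^2$-Lipschitz map $\Gamma:\mathbb R^d\to\mathbb R^k$. Choose $C_0=C_0(\eta)$ so that $2^{-J/2}\Gamma$ is $\eta$-Lipschitz, and set
$$F(x)=\Theta\big(x,\,2^{-J/2}\Gamma(x)\big).$$
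This map multiplies distances by a factor in $[1-O(\eta),\sqrt2+O(\eta)]$.

By Lemmas 3 and 4, its sample is within $0.02+nJe^{-ck}$ of a sample from $\gamma_{d+k}\otimes\delta_0$. The second term is $o(1)$, because $k\ge cN/\log N$. The latter law comes from a linear isometric embedding of dimension $d+k\le N$. Hence $\Delta_K\ge k/2\ge cN/\log p$. ∎

**Proof of Lemma 1.** There are at most $N^{2q}$ Hermite polynomials of degree at most $q$. Each net therefore lies in a ball of radius $C_1\sqrt N$ in dimension at most $N^{6q+2}$. Since $6q\le0.3p$, the volume bound for nets gives the stated count.

With probability at least $0.95$, $|Z_1|^2\le20BN$. Condition on such a $Z_1$. After the translation, $|F(z)|\le K|z-Z_1|$. Thus $\|F\|_{L^2(\gamma_d)}^2\le CN$ and $\mathbb E|X|^4\le CN^2$.

The empirical second-moment matrix of $n_0$ points has mean squared Hilbert–Schmidt error at most $CN^2/n_0$, and it vanishes on $E^\perp$. So with probability at least $0.95$, every unit vector $v\perp E$ satisfies
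$$\int\langle v,F\rangle^2d\gamma_d\le B\,\mathbb E\langle v,X\rangle^2\le CN/\sqrt{n_0}=CN^{-2q}.$$

Expand $F=\sum c_\beta h_\beta$ in orthonormal Hermite polynomials. By the last display, the component of each $c_\beta$ in $E^\perp$ has squared norm at most $CN^{-2q}$. Also
$$\sum|\beta|\,|c_\beta|^2=\int\|DF\|_{\rm HS}^2\,d\gamma_d\le K^2N.\tag{2}$$
Hence the squared distance from $F$ to its projection onto the $E$-valued polynomials of degree at most $q$ is at most $C+K^2N/q$. For large $C_1$, the admissible map $F$ is thus within $C_1\sqrt{N/p}$ of a net point. The candidate kept for that point has the required property. ∎

**Proof of Lemma 2.** Condition on the event in Lemma 1, and call the good candidate $G_*$.

*Unfolding.* For a random vector $Y$, let $s_1(Y)\ge s_2(Y)\ge\cdots$ be the square roots of its covariance eigenvalues. They are the singular values of $v\mapsto\langle v,Y-\mathbb EY\rangle$, so Mirsky's inequality gives
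$$\sum_i\big(s_i(Y)-s_i(Y')\big)^2\le\mathbb E|Y-Y'|^2.\tag{3}$$
Talagrand's inequality $W_2^2(\cdot,\gamma_d)\le2\,\mathrm{KL}(\cdot\|\gamma_d)$ [15] couples $Z$ with $Z_0\sim\gamma_d$ so that $\mathbb E|Z-Z_0|^2\le2\log B$. Put $\epsilon=(1-K/\sqrt2)/4$, so that $a=K/\sqrt2+2\epsilon=1-2\epsilon$.

For each candidate, $H=\widetilde G\circ F$ is $K$-Lipschitz. Since $f\le B$, the centered vector $H(Z)$ is sub-Gaussian with constant $C$. Its empirical covariance has operator-norm error above $\epsilon^2$ with probability at most $e^{CN-cn}$ [16, §4.7]. By a union bound, with probability $1-o(1)$ all the $s_i(H(Z))$, for all candidates, are estimated within $\epsilon$.

Let $v$ be a unit vector orthogonal to the range of $\mathbb E[H(Z_0)Z_0^{\mathsf T}]$, a matrix of rank at most $d$. Then $\langle v,H\rangle$ has no linear Hermite component. The identity in (2) gives
$$\operatorname{Var}\langle v,H(Z_0)\rangle\le\tfrac12\,\mathbb E|\nabla\langle v,H\rangle(Z_0)|^2\le K^2/2 .$$
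Thus $s_i(H(Z_0))\le K/\sqrt2$ for $i>d$. By (3), at most $2K^2\epsilon^{-2}\log B$ of these indices have $s_i(H(Z))>K/\sqrt2+\epsilon$. Hence $\widehat d_{\rm U}\le d+C$.

For the candidate $G_*$ we have $|H(z)-z|\le|F(z)-G_*(z)|$, so $\mathbb E|H(Z)-Z_0|^2\le CN/p$. By (3), all but $CN/p$ of the indices $i\le d$ have $s_i(H(Z))>1-\epsilon$. Hence $\widehat d_{\rm U}\ge d-CN/p$.

*Bottleneck.* Markov's inequality, applied to $|F(Z)-G_*(Z)|^2$ and to $|Z|^2$, gives $\mathbb P(X\in T_{G_*})\ge0.8$.

For $G\in\mathcal G_m$, the set $T_G$ is covered by $(3K\sqrt p)^m$ balls of radius $2r$. The preimage of each ball under $F$ has diameter at most $4r$, and so has Gaussian measure at most $(4r\sqrt{e/d})^d$. Using $(N/d)^d\le e^N$, we obtain
$$\mathbb P(X\in T_G)\le e^{CN}p^{-(d-m)/2}.$$
This is at most $0.2$ once $d-m$ exceeds a large multiple of $N/\log p$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all empirical frequencies are within $0.1$ of their means. Then $d-CN/\log p\le\widehat d_{\rm B}\le d$. ∎

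**Proof of Lemma 3.** Choose a smooth $C/\sqrt N$-Lipschitz map $\theta:\mathbb R^d\to S^d$ equal to $(x/|x|,0)$ for $|x|^2\ge d/4$. For example, normalize $(x,\sqrt d\,\chi(|x|^2/d))$, where $\chi$ is a cutoff equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$. Put $q=\lceil10p\rceil$ and
$$\Gamma(x)v=W\big(\theta(x)^{\otimes q}\otimes v\big),$$
where $W$ has $D$ rows and independent standard Gaussian entries.

For a bounded symmetric set $T$, the matrix deviation inequality [16, Theorem 9.1.1] states that
$$\mathbb E\sup_{\xi\in T}\big||W\xi|-\sqrt D|\xi|\big|\le C\,\mathbb E\sup_{\xi\in T}\langle g,\xi\rangle,$$
where $g$ is a standard Gaussian vector. Let $T$ consist of the tensors $\theta^{\otimes q}\otimes v$ and $\partial_e(\theta^{\otimes q})\otimes v$ with $|\theta|,|e|,|v|\le1$. Each family is a $Cq^2$-Lipschitz image of a product of unit balls of total dimension $O(N)$. By the Sudakov–Fernique inequality, the right side is at most $Cq^2\sqrt N$.

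If $\theta$ and $e$ are orthonormal, then $|\partial_e(\theta^{\otimes q})|=\sqrt q$. So by Markov's inequality, (a) holds with probability at least $0.99$.

Given the pairs $(x_i,v_i)$, the $D$ coordinate sequences of $(\Gamma(x_i)v_i)_{i\le n}$ are independent centered Gaussian vectors with covariance
$$\Sigma_{ij}=\langle\theta(x_i),\theta(x_j)\rangle^q\langle v_i,v_j\rangle,\qquad \Sigma_{ii}=1 .$$
Outside an event of probability $n^2e^{-cN^{3/5}}=o(1)$, we have $|\langle\theta(x_i),\theta(x_j)\rangle|\le N^{-1/5}$ for all $i\ne j$. Then $\|\Sigma-I\|_{\rm HS}^2\le n^2N^{-2q/5}\le n^{-2}$.

The relative entropy with respect to independent standard Gaussians is therefore at most $D/n^2=o(1)$. Pinsker's inequality gives (b) with error $o(1)$. Finally, condition $W$ on (a), which costs at most $0.01$ in total variation. ∎

**Proof of Lemma 5.** The change in squared distance is $2(1-\cos(\alpha-\alpha'))\langle s,s'\rangle$. Its absolute value is at most
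$$\eta^2\rho\rho'\log^2(\rho/\rho')\le\eta^2(\rho-\rho')^2,$$
because the geometric mean is at most the logarithmic mean. Since $\rho$ is $1$-Lipschitz, the claim follows. ∎

The proof of Lemma 4 rests on the next lemma. It exchanges a thin Gaussian vector $t$ for one of the same variance drawn out of a block $x$. The exchange is nearly isometric, and the new vector barely depends on the old one.

**Lemma 6.** *For each $\eta$ there are $\kappa,c\in(0,1)$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$, $k=\lfloor\kappa\ell\rfloor$ and every integer $h\ge1$. There is a smooth map $S:(x,t)\mapsto(y,u,e)$ from $\mathbb R^\ell\times\mathbb R^k$ to $\mathbb R^\ell\times\mathbb R^k\times\mathbb R^k$ such that:*

*(i) $S$ multiplies squared distances by $1+O(\eta)$.*

*(ii) $|u-u'|\le(1+O(\eta))|x-x'|+O(\eta)|t-t'|$ for any two inputs.*

*(iii) Let $\nu=\gamma_\ell\otimes\mathcal N(0,I_k/h)$. Off a set of $\nu$-measure at most $e^{-ck}$, the component $e$ vanishes and $(y,u)$ agrees with a $\nu$-preserving map.*

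**Proof of Lemma 4.** Let $S_j$ be the map of Lemma 6 with $h=2^j$. Given $(x_1,\dots,x_J,t_J)$, define for $j=J,\dots,1$
$$(y_j,u_j,e_j)=S_j(x_j,t_j),\qquad t_{j-1}=\sqrt2\,u_j .$$
The value of $\Theta$ is $(y_1,\dots,y_J,t_0,e_1,\dots,e_J)$.

Run the same recursion with the measure-preserving maps from (iii). By induction, $t_j\sim\mathcal N(0,2^{-j}I_k)$, and it is independent of the standard Gaussian vector $(x_1,\dots,x_j,y_{j+1},\dots,y_J)$. So $(y_1,\dots,y_J,t_0)$ is standard Gaussian. The two recursions agree, with all $e_j=0$, except with probability at most $Je^{-ck}$.

For two inputs, write $\delta$ for differences and put
$$Q^2=\sum_{j}|\delta x_j|^2+|\delta t_J|^2,\qquad U^2=\sum_j|\delta u_j|^2 .$$
Then $\sum_{j=1}^J|\delta t_j|^2=|\delta t_J|^2+2U^2-|\delta t_0|^2$. By (ii) and Minkowski's inequality, $U\le(1+O(\eta))Q+O(\eta)U$. Hence $U\le(1+O(\eta))Q$. Summing (i) over $j$ now gives
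$$|\delta\Theta|^2=\sum_j\big(|\delta y_j|^2+|\delta e_j|^2\big)+|\delta t_0|^2=Q^2+U^2+O(\eta)Q^2 .$$
This lies between $(1-O(\eta))Q^2$ and $(2+O(\eta))Q^2$. ∎

**Proof of Lemma 6.** Rescale domain and target by $\sqrt h$, so that $\nu=\mathcal N(0,hI_\ell)\otimes\gamma_k$. In this proof $C$ is absolute, and scalar functions act coordinatewise on vectors.

*Two auxiliary choices.* Appendix A provides $M=M(\eta)\ge1$ and, for each $h$, a smooth compactly supported function $w$ on $\mathbb R$ with the following properties. Put $\varphi(x)=xw(x)/h-w'(x)$. Then $w,\varphi$ and their first two derivatives are bounded by $M$, and under $\mathcal N(0,h)$,
$$\mathbb Ew^2=1,\qquad\mathbb E(\varphi'-w)^2\le\eta^2.\tag{4}$$

Put $\tau=\eta/M^2$. Appendix A also provides $\lambda=\lambda(\eta)>0$ and, for all small $\kappa$ and large $\ell$, a $k\times\ell$ matrix $A$ with orthonormal rows and two further properties.

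- **(A1)** Every submatrix of at most $\lambda\ell$ columns has norm at most $\tau$. In particular, each column $a_i$ has $|a_i|\le\tau$.
- **(A2)** The set $\Omega$ of points $(x,t)$ satisfying the four inequalities below has $\nu(\Omega)\ge1-e^{-ck}$:

$$\|A\operatorname{diag}(w(x)^2)A^{\mathsf T}-I\|\le\eta,\qquad \|\operatorname{diag}(\varphi'(x)-w(x))A^{\mathsf T}\|\le2\eta,$$
$$|A\varphi(x)|\le2M\sqrt k,\qquad |t|\le2\sqrt k.$$

*A measure-preserving flow.* Take a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $[-\tau,\tau]$ and to $0$ outside $[-2\tau,2\tau]$, with $|g'|\le C/\tau$ and $|g''|\le C/\tau^2$. Put
$$v_i=\langle a_i,t\rangle,\qquad b_i(v)=vg(v)-|a_i|^2g'(v).$$
Then $b_i(0)=0$, $|b_i|\le C\tau$ and $|b_i'|\le C$. Define a bounded smooth vector field $V$ by
$$\dot x_i=w(x_i)\,b_i(v_i),\qquad \dot t=-\sum_i a_i\,\varphi(x_i)\,g(v_i).$$
In the divergence of $V$ with respect to $\nu$, the $x$-variables contribute $-\sum_i\varphi(x_i)b_i(v_i)$ and the $t$-variables contribute $+\sum_i\varphi(x_i)b_i(v_i)$. So the flow of $V$ preserves $\nu$ exactly.

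*The derivative of $V$ near $\Omega$.* By mollification, choose a smooth $1$-Lipschitz function $\rho$ within $1$ of $4M\sqrt k+\operatorname{dist}(\cdot,\Omega)$. Then $|t|\le\rho$, $\operatorname{dist}(\cdot,\Omega)\le\rho$ and $|A\varphi(x)|\le M\rho$. Since $1-g(v)\le|v|/\tau$, it follows that $|V|\le M'\rho$, where $M'=CM/\tau$.

Put $\Lambda=2M'/\eta$, and define the *level* of a point as
$$\Lambda^{-1}\log\big(\rho/(5M\sqrt k)\big).$$
Points of $\Omega$ have level at most $0$. Now fix $\kappa$ so small that $2\rho^2\le\lambda\tau^2\ell$ at all levels up to $5$.

Consider a point $(x,t)$ of level at most $5$, and let $(x^0,t^0)$ be a nearest point of $\Omega$. Call $i$ *bad* if $|v_i|>\tau$ or $|x_i-x_i^0|>\tau$. There are at most $2\rho^2/\tau^2\le\lambda\ell$ bad indices. We have
$$DV=\begin{pmatrix}\operatorname{diag}(w'b)&\operatorname{diag}(wb')A^{\mathsf T}\\-A\operatorname{diag}(\varphi'g)&-A\operatorname{diag}(\varphi g')A^{\mathsf T}\end{pmatrix}.$$

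At the other indices, $b_i'=g=1$ and $g'=0$, and $w,\varphi'$ differ from their values at $x_i^0$ by at most $M\tau$. By (A1), the bad indices contribute at most $CM\tau$ to each off-diagonal block, and at most $\tau^2\cdot CM/\tau$ to the lower right block. The upper left block has norm at most $CM\tau$.

Put $P(x)=\operatorname{diag}(w(x))A^{\mathsf T}$. The same splitting gives $\|P(x)-P(x^0)\|\le CM\tau$. The first two inequalities of (A2) therefore yield
$$DV=\begin{pmatrix}0&P(x)\\-P(x)^{\mathsf T}&0\end{pmatrix}+O(\eta),\qquad P(x)^{\mathsf T}P(x)=I+O(\eta).\tag{5}$$

*Definition of $S$.* Let $\chi\in[0,1]$ be a smooth function of the level, equal to $1$ up to level $4$ and to $0$ from level $5$, with slope at most $2$. Then $|V||\nabla\chi|\le\eta$. By (5), the symmetric part of $D(\chi V)$ is $O(\eta)$ everywhere. Hence the time-$\pi/2$ flow $\Phi$ of $\chi V$ multiplies all distances by $1+O(\eta)$. During that time, the level of a trajectory changes by at most $\pi M'/(2\Lambda)<1$.

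Write $\Phi(x,t)=(y,s)$. Let $\alpha$ be a smooth function of the level of $(y,s)$, equal to $0$ up to level $1$ and to $\pi/2$ from level $2$, with slope at most $2$. Define
$$S(x,t)=(y,\ s\cos\alpha,\ s\sin\alpha).$$
Lemma 5 gives (i). A trajectory starting in $\Omega$ stays below level $1$, where $\chi=1$ and $\alpha=0$. This gives (iii).

*Proof of (ii).* By (i), it suffices to show that $\partial u/\partial t=O(\eta)$ everywhere. If $\Phi(x,t)$ has level above $2$, then $u$ vanishes near $(x,t)$.

Otherwise the whole trajectory stays below level $4$, where $\chi=1$ and (5) applies. Along it, each $x_i$ moves by at most $CM\tau$, so $P$ changes by at most $CM^2\tau=C\eta$. The variational equation then gives
$$D\Phi=\exp\left[\frac\pi2\begin{pmatrix}0&P\\-P^{\mathsf T}&0\end{pmatrix}\right]+O(\eta),$$
with $P$ evaluated at the initial point. Its lower right block is
$$\frac{\partial s}{\partial t}=\cos\Big(\frac\pi2\sqrt{P^{\mathsf T}P}\Big)+O(\eta)=O(\eta).$$
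Since $|s||\nabla\alpha|\le\eta$, the same bound holds for $u=s\cos\alpha$. ∎

## IV. Discussion

**Comparison with L2N2.** Let $R_1,R_2$ be the first two nearest-neighbor distances of a sample point. The statistic $\bar L_{2,1}$ of [1] is the sample average of $-\log\log(R_2/R_1)$. Appendix B proves the following.

**Proposition 2.** *Sample $n$ points from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $I\preceq\Sigma\preceq K^2I$. Suppose that $d\to\infty$, $\log n/\log d\to\infty$ and $\log n=O(\sqrt d)$. Then, with $C_{2,1}$ denoting Euler's constant,*
$$\bar L_{2,1}=\frac12\log\left(\frac{16}3\,\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\,\log n\right)+C_{2,1}+o_P(1).$$

For $\Sigma=I$, the slope against $\log d$ is $1/2$. This is consistent with the fitted slopes below $1$ reported in [1].

Now take $d=N$, with half of the eigenvalues equal to $1$ and half equal to $K^2$. Then $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2=\beta N$ for a constant $\beta<1$. A standard Gaussian of the smaller dimension $\lfloor(1+\beta)N/2\rfloor$ gives a larger statistic. So every nondecreasing calibration errs by at least $(1-\beta)N/4$ on one of these two laws, with probability tending to one. By Theorem 1, the optimal error in the same regime is $o(N)$.

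**Gaussian calibration.** For $K>\sqrt2$, one of the two indistinguishable laws in our lower bound is an isotropic Gaussian. Any estimator that is accurate on Gaussian clouds therefore overestimates the ID of some smooth admissible manifold by order $N/\log p$.

**Limitations.** Our estimators search exhaustively, and we make no claim of computational efficiency. They use $K$, $B$ and the unit of length in (1). The lower bounds remain valid when these are unknown, but the value $\sqrt2$ refers to this normalization.

**Future work.** At $K=\sqrt2$ our proofs give only $cN/p\le\Delta_K\le CN/\log p$. We also leave open the range $n>e^{\sqrt N}$, and whether the rate below the threshold can be attained in time polynomial in $n$.

## Appendix A. The Auxiliary Choices in Lemma 6

**The function $w$.** For large $h$, take $w(x)=c_h\cos(x)\chi(x/\sqrt h)$. Here $\chi$ is a fixed smooth bump, and $c_h$ normalizes $\mathbb Ew^2$ to $1$. The constants $c_h$ stay bounded, and $|x|/h=O(h^{-1/2})$ on the support. Hence $\varphi'=w+O(h^{-1/2})$ uniformly, and all the required derivatives are bounded uniformly in $h$. This proves (4) for $h\ge h_0(\eta)$.

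For each of the finitely many remaining $h$, start from $w(x)=\mathrm{He}_{h-1}(x/\sqrt h)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Then $\varphi=h^{-1/2}\mathrm{He}_h(x/\sqrt h)$, so $\varphi'=w$ exactly. Cutting $w$ off smoothly at a sufficiently large radius and normalizing gives (4). Let $M$ be the largest of the resulting bounds.

**The matrix $A$.** Choose $A$ uniformly among matrices with orthonormal rows. For a fixed symmetric $Q$ with $\|Q\|\le1$, concentration on the sphere and a net of $S^{k-1}$ give
$$\mathbb P\Big(\big\|AQA^{\mathsf T}-\tfrac{\operatorname{tr}Q}{\ell}I\big\|>s\Big)\le2e^{Ck-cs^2\ell},\tag{6}$$
with absolute constants. Apply this with $s=\tau^2/2$ to the coordinate projections of rank at most $\lambda\ell$. There are at most $(e/\lambda)^{\lambda\ell}$ of them. For small $\lambda\le\tau^2/2$ and small $\kappa$, (A1) holds with probability $1-o(1)$.

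Next draw $(x,t)\sim\nu$ independently of $A$. By Hoeffding's inequality and (4), the coordinate averages of $w^2$ and $(\varphi'-w)^2$ concentrate at $1$ and at a value at most $\eta^2$. Together with (6), this shows that for small $\kappa$ the first two inequalities in (A2) fail with probability at most $e^{-c(\eta)\ell}$.

The third inequality concerns a random projection of a vector of length at most $M\sqrt\ell$. The fourth is a chi-square bound. Each fails with probability at most $e^{-ck}$. Fubini's theorem and Markov's inequality give a fixed $A$ satisfying (A1) and (A2), with a smaller $c$. None of the constants depends on $h$.

## Appendix B. Proof of Proposition 2

Call $x$ *typical* if $|x|^2$ and $x^{\mathsf T}\Sigma x$ are within $d^{0.6}$ of $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ respectively. For such $x$, the variable $Y=|X-x|^2$ has mean $m_x=(2+o(1))\operatorname{tr}\Sigma$ and variance $v_x^2=(6+o(1))\operatorname{tr}\Sigma^2$. Its explicit Laplace transform gives
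$$\log\mathbb E\,e^{-\lambda(Y-m_x)/v_x}=\lambda^2/2+O(|\lambda|^3/\sqrt d)\qquad(|\lambda|\le c\sqrt d).$$
Let $H_x$ be the distribution function of $Y$. By the Gärtner–Ellis theorem, uniformly over typical $x$,
$$\frac{\log H_x\big(m_x-av_x\sqrt{\log n}\big)}{\log n}\to-\frac{a^2}2\qquad(a>0).$$
The left side is concave in $a$ by Prékopa's theorem, so its derivative also converges, locally uniformly. Consequently, wherever $H_x(r^2)=n^{-1+o(1)}$,
$$\frac{d\log H_x(r^2)}{d\log r}=(1+o(1))\,s,\qquad s=\frac{4\operatorname{tr}\Sigma\,\sqrt{2\log n}}{\sqrt{6\operatorname{tr}\Sigma^2}}.$$

For the point $X_1$, the values $U_j=H_{X_1}(R_j^2)$, $j=1,2$, are the two smallest of $n-1$ independent uniform variables. So $\xi_1=\log(U_2/U_1)$ is standard exponential. Outside an event of probability $O(d^{-2})$, $X_1$ is typical and $d^{-2}\le nU_1\le nU_2\le d^2$. There, uniformly,
$$L_1:=-\log\log(R_2/R_1)=\log s-\log\xi_1+o(1).\tag{7}$$

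We next control the exceptional event. Differentiating under dilations about $x$ bounds the density of $\log|X-x|$ by
$$\mathbb E\big|d-\langle X-x,\Sigma^{-1}X\rangle\big|\le C(d+|x|).$$
So $\big|\log(|X_1-X_2|/|X_1-X_3|)\big|$ has density at most $Cd$. It also has bounded mean. A union bound over pairs gives $\mathbb P(|L_1|>t)\le Cn^2de^{-t}$, and hence $\mathbb EL_1^2=O(\log^2n)=O(d)$. By Cauchy–Schwarz, the error in (7) tends to zero in $L^1$.

It remains to average over the sample. With probability tending to one, $X_1$ and $X_2$ are typical, $|X_1^{\mathsf T}\Sigma X_2|\le d^{0.6}$, and neither is among the other's two nearest neighbors. Given such $X_1,X_2$, the variable $|X-X_1|^2+|X-X_2|^2$ has variance $(16+o(1))\operatorname{tr}\Sigma^2$. Chernoff's bound then shows that the balls of mass $d^2/n$ about $X_1$ and $X_2$ intersect in mass at most $n^{-3/2+o(1)}$.

Thus, with probability $1-o(1)$, no other sample point lies in both balls. Poisson approximation on their disjoint parts shows that $\xi_1$ and $\xi_2$ are asymptotically independent. Their marginal laws are fixed, so $\operatorname{Cov}(\log\xi_1,\log\xi_2)\to0$. The average of the $-\log\xi_i$ therefore converges in $L^2$ to $C_{2,1}$, and (7) completes the proof. ∎
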